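# Necessary and sufficient tail conditions for the asymptotic normality of extreme conditional quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which tails make locally weighted estimators of an extreme conditional quantile asymptotically normal at all intermediate levels. The conditional distribution is assumed to be continuous and to depend continuously on the covariate, and the bias is assumed negligible. Normality then holds if and only if adjacent increments of the tail quantile function are asymptotically equal. This condition is also equivalent to the existence of non-degenerate limits of any kind, and to the consistency of the bootstrap. Under stronger assumptions on the weights and on the dependence on the covariate, normality in total variation holds if and only if the log hazard rate has vanishing mean oscillation. Super heavy tails are covered by restricting the range of levels. Without covariates, we bound the worst-case error of the normal approximation from both sides for every distribution, and we characterize the von Mises condition through this error. We also show that the Tail First Order condition is not sufficient for normality.

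**Keywords:** Extreme quantile, intermediate order statistic, asymptotic normality, bootstrap, vanishing mean oscillation.

## 1 Introduction

Let $Y$ be a real response and $X$ a covariate in $\mathbb R^p$. Write $S(y|x):=\mathbb P(Y>y|X=x)$ and $Q(\alpha|x):=\inf\{y;\ S(y|x)\le\alpha\}$. Given $n$ independent pairs $(X_i,Y_i)$, a standard way to estimate $Q(\alpha|x_0)$ is to invert a locally weighted empirical survival function:

$$\widehat S_n(y):=\sum_{i=1}^n W_{n,i}\,\mathbb I_{\{Y_i>y\}},\qquad \widehat Q_n(\alpha):=\inf\{y;\ \widehat S_n(y)\le\alpha\}.\tag{1}$$

We consider intermediate levels: $\alpha_n\to0$, while the expected number of local exceedances tends to infinity.

Many conditions on the tail are known to give a Gaussian limit. Without covariates, Falk (1989) proved convergence in total variation under von Mises type conditions. A somewhat larger class, due to Teugels, is described in Nagaraja et al. (2015, Section 4.1). Von Mises type conditions are also used by Chernozhukov (2005) for linear quantile regression and by Daouia et al. (2013) for kernel estimators. Gardes et al. (2020) studied the whole class (1). They proposed the Tail First Order (TFO) condition, which contains all maximum domains of attraction as well as super heavy tails.

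In the converse direction, Smirnov (1967) gave a criterion for one prescribed sequence of ranks and norming constants. Chibisov (1964) found the possible limits for ranks growing like a power of $n$. Balkema and de Haan (1978) showed that any law can be a limit when the ranks are unrestricted. For sample maxima, converses to von Mises type conditions are due to Sweeting (1985) and Pickands (1986).

The sufficient conditions above are meant to give normality for *every* sequence of levels in a given range. We identify the tails for which this is true. Under the assumptions of Section 4.1, a symmetry condition is equivalent to normality, to the existence of non-degenerate limits, and to bootstrap consistency (Theorem 1). Convergence in total variation is governed by a second condition, on the mean oscillation of the log hazard rate (Theorem 2). When symmetry fails, there are levels at which no estimator is regular at the natural rate (Theorem 3). Without covariates, the same two quantities bound the error of the normal approximation from both sides (Theorem 4). The von Mises condition turns out to be equivalent to the convergence of the rescaled error (Theorem 5).

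The two conditions are tail versions of notions from analysis: the symmetric homeomorphisms of Carleson (1967) and Gardiner and Sullivan (1992), and the functions of vanishing mean oscillation of Sarason (1975). We use several arguments from that literature and credit them where they appear. To our knowledge, their equivalence with the statistical properties above is new.

Section 2 explains the approach and why the TFO condition is not enough. Section 3 introduces the tail conditions. Section 4 deals with conditional quantiles and Section 5 with the accuracy of the normal approximation. The proofs are in Section 6.

## 2 Outline of the method

Fix $x_0$ and put

$$V(s):=Q(e^{-s}|x_0),\qquad s>0.\tag{2}$$

If $E$ is standard exponential, $V(E)$ has the conditional law of $Y$. When that law has a positive density, $1/V'(s)$ is its hazard rate at $V(s)$. Throughout, $N$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$.

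**What the estimator sees** – If the weights use effectively $m_n$ observations, set

$$s_n:=\log(1/\alpha_n),\qquad h_n:=(m_n\alpha_n)^{-1/2}.\tag{3}$$

We call a pair $(s,h)$ a *window*. Let $G_{s,h}$ be the law of $V(s+hN)$, where arguments below $1$ are replaced by $1$. Whatever the tail, the law of $\widehat Q_n(\alpha_n)$ is close to $G_{s_n,h_n}$ (Proposition 3). The question is therefore whether $V$ is nearly affine on short intervals far in the tail.

**What a first order condition sees** – The TFO condition asks for positive functions $a$ and $g$ such that, for $t$ near $0$,

$$\lim_{\alpha\to0}\frac{Q(\alpha+tg(\alpha)|x_0)-Q(\alpha|x_0)}{a(1/\alpha)}=\phi(t),\tag{4}$$

where $\phi$ is continuous, strictly decreasing and $\phi(t)\sim-t$ at $0$. This describes $V$ on intervals of length about $g(\alpha)/\alpha$. Gardes et al. (2020) work with $h_n=o(g(\alpha_n)/\alpha_n)$, and (4) does not control all these shorter intervals.

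**Proposition 1** *Let $Y$ be independent of $X$, with $V(s)=s+\frac12e^{-s}\sin(e^s)$. Then $Y$ has a smooth positive density on the interior of its support, belongs to the Gumbel domain of attraction, and satisfies (4) with $g(\alpha)=\alpha$. Put equal weights on the $m_n\to\infty$ nearest neighbors of $x_0$ and let $\alpha_n=m_n^{-1/3}$. Then no norming constants make $\widehat Q_n(\alpha_n)$ asymptotically normal.*

This example meets the hypotheses of Theorem 2 in the cited version of Gardes et al. (2020), so that theorem needs an additional assumption. The gap is in the second statement of their Proposition 1 at $t_0=0$: locally uniform convergence does not allow division by $t\to0$. Their limit theorem for $\widehat S_n$ is not affected, and the four models of their simulation study satisfy the conditions below.

## 3 Two tail conditions

The range of levels is specified by a *gauge*, that is, a $1$-Lipschitz function $\tau:(0,\infty)\to(0,1]$. A sequence of windows is *admissible* if

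$$s_n\to\infty\quad\text{and}\quad h_n/\tau(s_n)\to0.$$

The gauge $\tau\equiv1$ allows all intermediate levels. A gauge of the order of $e^sg(e^{-s})$ gives the range considered by Gardes et al. (2020). By the Lipschitz property, admissibility is preserved when $(s_n,h_n)$ is replaced by $(s_n+u_nh_n,r_nh_n)$, with $u_n$ and $r_n>0$ bounded.

For a nondecreasing function $\psi$, define

$$A_\psi(s,h):=\left|\log\frac{\psi(s+h)-\psi(s)}{\psi(s)-\psi(s-h)}\right|,\qquad O_\psi(s,h):=\frac1{2h}\int_{s-h}^{s+h}|\log\psi'(u)-\ell|\,du,$$

where $\ell$ is the average of $\log\psi'$ on $[s-h,s+h]$. We set $A_\psi=\infty$ if one of the increments vanishes. We set $O_\psi=\infty$ unless $\psi$ is absolutely continuous and $\log\psi'$ is integrable on that interval. The subscript is dropped when $\psi=V$.

**Definition 1** *The Tail Symmetry condition* **(TS)** *holds if $A(s_n,h_n)\to0$ along every admissible sequence. The Tail Oscillation condition* **(TO)** *holds if $O(s_n,h_n)\to0$ along every admissible sequence.*

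Let $d_K$ and $d_{TV}$ be the Kolmogorov and total variation distances. Let $\Delta_K(G)$ and $\Delta_{TV}(G)$ be the corresponding distances from a law $G$ to the set of non-degenerate normal laws. Finally, put $a(s,h):=[V(s+h)-V(s-h)]/2$.

**Proposition 2** *For any distribution and any gauge:*

1. **(TS)** *holds if and only if $\Delta_K(G_{s_n,h_n})\to0$ along every admissible sequence. In that case, locally uniformly in $t$,*
$$\frac{V(s_n+h_nt)-V(s_n)}{a(s_n,h_n)}\to t.\tag{5}$$
2. **(TO)** *holds if and only if $\Delta_{TV}(G_{s_n,h_n})\to0$ along every admissible sequence.*

In particular, **(TO)** implies **(TS)**. We now give some examples.

**Von Mises tails** – If $V''/V'$ is ultimately bounded, then **(TO)** holds with $\tau\equiv1$. This covers the Burr, beta and Gaussian distributions.

**Super heavy tails** – More generally, **(TO)** holds if $V''/V'=O(1/\tau)$. For the log-Pareto law, $V(s)=\exp(e^{s/\xi})$ and we may take $\tau(s)\propto e^{-s/\xi}$. For the log-Weibull law, $V(s)=\exp((s/\xi)^{1/\theta})$ with $0<\theta<1$, and we may take $\tau(s)\propto(1+s)^{1-1/\theta}$.

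**Irregular tails** – Let $\log V'(s)=|\log\operatorname{dist}(s,\mathbb Z)|^{1/2}$, a standard unbounded function of vanishing mean oscillation. Then **(TO)** holds with $\tau\equiv1$. Yet the law is in no maximum domain of attraction, and its density vanishes at every quantile $V(j)$, $j\ge1$. Corollary 2 gives laws that satisfy **(TS)** and have no density.

## 4 Estimation of extreme conditional quantiles

### 4.1 Estimators and assumptions

In this section $X$ has a density, $x_0$ belongs to its support, and the following holds.

**(C)** $S(\cdot|x_0)$ is continuous, and the law of $Y$ given $X=x$ converges weakly to the law given $X=x_0$ as $x\to x_0$.

In particular, $V$ is strictly increasing. A *scheme* consists of levels $\alpha_n$, numbers $m_n$, and nonnegative weights $W_{n,i}$ that sum to one and depend only on the covariates. Let $v_n:=(m_n/\alpha_n)^{1/2}$. A scheme is *admissible* if its windows (3) are admissible and the following convergences hold in probability.

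**(W1)** $m_n\sum_iW_{n,i}^2\to1$ and $v_n\max_iW_{n,i}\to0$.

**(W2)** For some $c\in(0,1)$, $\displaystyle v_n\sup_{|\beta/\alpha_n-1|\le c}\sum_iW_{n,i}\big|S(Q(\beta|x_0)|X_i)-\beta\big|\to0$.

These are the variance and bias conditions of Gardes et al. (2020), with almost sure convergence weakened to convergence in probability. That paper shows how to check them for kernel and nearest neighbor weights.

For total variation we need more. Let $K_n$ be the number of nonzero weights. Clip $Y$ to $[V(s_n-1),V(s_n+1)]$, and let $H_n(x)$ be the Hellinger distance between the laws of the clipped variable given $X=x$ and given $X=x_0$. An admissible scheme is *strongly admissible* if it also satisfies:

**(W3)** $\mathbb P(K_n\le Cm_n)\to1$ for some $C$, and $\sum_{i:W_{n,i}>0}H_n^2(X_i)\to0$ in probability.

The *local bootstrap* draws $Y_1^*,\dots,Y_n^*$ independently from $\widehat S_n$ and computes $\widehat Q_n^*$ by (1) with the same weights. It is *consistent* if the conditional law of $\widehat Q_n^*(\alpha_n)-\widehat Q_n(\alpha_n)$ is within $o_{\mathbb P}(1)$, in Kolmogorov distance, of the law of $\widehat Q_n(\alpha_n)-Q(\alpha_n|x_0)$.

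### 4.2 Main results

The first result uses no tail condition. Put $\psi_n(t):=V(s_n+h_nt)$ and $\widehat\psi_n(t):=\widehat Q_n(\alpha_ne^{-h_nt})$, with the same truncation as in $G_{s,h}$.

**Proposition 3** *For an admissible scheme, $d_K(\widehat Q_n(\alpha_n),G_{s_n,h_n})\to0$. Moreover, there are variables $Z_n\xrightarrow{d}N$ such that, for all $u\in\mathbb R$ and $\varepsilon>0$,*

$$\mathbb P\left[\psi_n(Z_n+u-\varepsilon)\le\widehat\psi_n(u)\le\psi_n(Z_n+u+\varepsilon)\right]\to1.\tag{6}$$

*For a strongly admissible scheme, $d_{TV}(\widehat Q_n(\alpha_n),G_{s_n,h_n})\to0$.*

Let $a_n:=a(s_n,h_n)$ and $\widehat a_n:=[\widehat\psi_n(1)-\widehat\psi_n(-1)]/2$.

**Theorem 1** *Assume* **(C)** *and fix a gauge. The following statements are equivalent.*

1. **(TS)** *holds.*
2. *For every admissible scheme, $\widehat Q_n(\alpha_n)$ is asymptotically normal for some norming constants.*
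3. *For every admissible scheme, $\widehat Q_n(\alpha_n)$ has a non-degenerate limit law for some norming constants. The law may depend on the scheme.*
4. *For every admissible scheme, the local bootstrap is consistent.*

*The equivalence persists if only uniform nearest neighbor weights are allowed. Under* **(TS)***, every admissible scheme satisfies*

$$\frac{\widehat Q_n(\alpha_n)-Q(\alpha_n|x_0)}{a_n}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\widehat a_n}{a_n}\xrightarrow{\mathbb P}1.\tag{7}$$

Thus Gaussian confidence intervals can be built from $\widehat a_n$, without estimating a tail index or an auxiliary function. For linear statistics, an equivalence between normality and bootstrap consistency was proved by Mammen (1992).

**Theorem 2** *Assume* **(C)***, with convergence in total variation in place of weak convergence. Then* **(TO)** *holds if and only if $\Delta_{TV}(\widehat Q_n(\alpha_n))\to0$ for every strongly admissible scheme. For these schemes, the first convergence in (7) then holds in total variation.*

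One may ask whether another estimator, for instance a smoothed one, can avoid **(TS)**. Let $B_n$ be balls centered at $x_0$, put $m_n:=n\mathbb P(X\in B_n)$, and assume that the windows (3) are admissible. Write $Y=Q(e^{-E}|X)$, with $E$ standard exponential and independent of $X$.

Define a local alternative $\mathbb P_{n,\theta}$ by changing the law of $E$ when $X\in B_n$. Its density is multiplied by $e^{\theta h_n}$ above $s_n-\log2$, and by a normalizing constant below. For large $n$, the quantile to be estimated becomes $\psi_n(\theta)$. An estimator $T_n$ is *regular at rate $a_n$* if, under every $\mathbb P_{n,\theta}$, the ratio $(T_n-\psi_n(\theta))/a_n$ converges in distribution to a law that does not depend on $\theta$.

**Theorem 3** *Assume* **(C)***. If some estimator is regular at rate $a_n$, then $A(s_n,h_n)\to0$. Consequently, if* **(TS)** *fails, there are levels and shrinking balls with admissible windows for which no estimator is regular at rate $a_n$.*

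## 5 Accuracy of the normal approximation

In this section there is no covariate, and the distribution of $Y$ is arbitrary. Let $\Delta_K(n,k)$ and $\Delta_{TV}(n,k)$ be the distances from the law of the $k$th largest of $n$ observations to the normal laws. The associated window is

$$s_{n,k}:=\log(n/k),\qquad h_{n,k}:=(1/k-1/n)^{1/2}.$$

Let $\mathcal R(\sigma,\varepsilon):=\{(s,h);\ s\ge\sigma,\ 0<h\le\varepsilon\tau(s)\}$. For $\bullet\in\{K,TV\}$, let $D_\bullet(\sigma,\varepsilon)$ be the supremum of $\Delta_\bullet(n,k)$ over the pairs $(n,k)$ whose window lies in $\mathcal R(\sigma,\varepsilon)$. Put

$$\omega_K(\sigma,\varepsilon):=1\wedge\sup_{\mathcal R(\sigma,\varepsilon)}A,\qquad\omega_{TV}(\sigma,\varepsilon):=1\wedge\sup_{\mathcal R(\sigma,\varepsilon)}O.$$

**Theorem 4** *There is an absolute constant $C$ such that, for every distribution, every gauge, all $\sigma\ge3$ and $0<\varepsilon\le1/8$, and for both distances,*

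$$D_\bullet(\sigma,\varepsilon)\le C\,[\omega_\bullet(\sigma-1,2\varepsilon)+\varepsilon],\qquad\omega_\bullet(\sigma,\varepsilon)\le C\,[D_\bullet(\sigma-1,2\varepsilon)+\varepsilon].$$

In the rest of this section $\tau\equiv1$. Order bounds are meant uniformly over $1\le k\le\alpha_0n$, for some $\alpha_0>0$.

**Corollary 1** *For $0<b\le1$, the following statements are equivalent.*

1. *$\Delta_K(n,k)=O(k^{-b/2})$.*
2. *$\Delta_{TV}(n,k)=O(k^{-b/2})$.*
3. *On some half-line, $V$ is continuously differentiable, $V'>0$, and $|\log V'(s+r)-\log V'(s)|\le Cr^b$ for some $C$ and all $0<r\le1$.*

A much slower rate in Kolmogorov distance already forces convergence in total variation. The threshold below is the counterpart of the square Dini condition of Carleson (1967); see also Kahane (1969).

**Corollary 2** *Let $\rho:[1,\infty)\to(0,1]$ decrease to $0$, with $x^{1/4}\rho(x)$ nondecreasing.*

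1. *If $\sum_k\rho(k)^2/k<\infty$, then $\Delta_K(n,k)=O(\rho(k))$ implies $\Delta_{TV}(n,k)\to0$ as $k\to\infty$ and $k/n\to0$.*
2. *If $\sum_k\rho(k)^2/k=\infty$, some continuous distribution in the Gumbel domain of attraction satisfies $\Delta_K(n,k)=O(\rho(k))$, while $\Delta_{TV}(n,k)=1$ for all $n$ and $k$.*

For rates $(\log k)^{-b}$, the implication therefore holds exactly when $b>1/2$.

We finally turn to the von Mises condition, in its almost everywhere form.

**(VM)** On some half-line, $V$ is continuously differentiable, $V'>0$ and $\log V'$ is Lipschitz. Moreover, $V''(s)/V'(s)\to\gamma\in\mathbb R$ as $s\to\infty$ outside a null set.

In terms of the density $f$ of $Y$, this limit reads $(S/f)'\to\gamma$.

**Theorem 5** *The quantity $\sqrt k\,\Delta_K(n,k)$ has a finite limit as $k\to\infty$ and $k/n\to0$ if and only if* **(VM)** *holds. The limit is then*

$$\frac{w}{\sqrt{2\pi}}\left|\gamma+\frac13\right|,$$

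*where $w\approx0.2785$ is the solution of $w=e^{-1-w}$.*

In particular, the error is $o(k^{-1/2})$ at all intermediate levels exactly when **(VM)** holds with $\gamma=-1/3$. This value corresponds to the cube root transformation of Wilson and Hilferty (1931).

## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute in Section 6.1, in Lemma 6 and in the proof of Theorem 4. Lebesgue measure is written $|\cdot|$.

### 6.1 Proof of Proposition 2

**Lemma 1** *Let $Z$ have a continuous distribution function $F$, and let $\chi$ be nondecreasing on an interval that carries $Z$. Then $d_K(\chi(Z),N)=\sup_t|\Phi(\chi(t))-F(t)|$.*

**Proof** – Since $\mathbb P[\chi(Z)<\chi(t)]\le F(t)\le\mathbb P[\chi(Z)\le\chi(t)]$, the supremum is at most the distance. Conversely, if the supremum equals $\delta$, then $\Phi(\chi(Z))$ is within $\delta$ of the uniform variable $F(Z)$. ∎

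**Lemma 2** *Let $\psi$ be nondecreasing on $\mathbb R$, $R\ge2$ and $0<\eta\le1$.*

1. *If $A_\psi(u,r)\le\eta$ for $|u|\le R$ and $0<r\le1$, then $\Delta_K(\psi(N))\le C(\eta+1/R)$. Moreover, $\chi:=(\psi-\psi(0))/(\psi(1)-\psi(0))$ satisfies*
$$|\chi(t)-t|\le C\eta(1+t^2),\qquad|t|\le(R-1)\wedge\eta^{-1}.\tag{8}$$
2. *If $O_\psi(u,r)\le\eta$ for the same windows, then $\Delta_{TV}(\psi(N))\le C(\eta+1/R)$.*

**Proof** – 1. We start with a dyadic argument that goes back to Beurling and Ahlfors (1956). Suppose that $A_\psi\le\eta\le1$ on all windows contained in a compact interval, over which $\psi$ has increment $d$. The increments over dyadic subintervals of generation $l$ are positive and at most $(3/4)^ld$. Hence $\psi$ is continuous and strictly increasing on the interval. Its piecewise linear interpolants of generations $l$ and $l+1$ differ by at most $(\eta/4)(3/4)^ld$. So $\psi$ is within $\eta d$ of its chord.

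Now let $d_j:=\chi(j+1)-\chi(j)$. Then $|\log d_j|\le|j|\eta$ whenever $[j,j+1]\subset[-R,R]$. Summing the $d_j$ and using the chord bound gives (8).

To bound $\Delta_K$, we may assume that $\eta$ and $1/R$ are small. Let $T:=(R-1)\wedge c\eta^{-1/2}$, with $c$ so small that $|\chi(t)-t|\le1$ on $[-T,T]$. On this interval, (8) gives $|\Phi(\chi(t))-\Phi(t)|\le C\eta$. Outside it, monotonicity gives the bound $1-\Phi(T-1)\le C(\eta+1/R)$. Apply Lemma 1.

2. Again assume that $\eta$ and $1/R$ are small. Let $f:=\log\psi'$ and let $f_j$ be its average on $[j,j+1]$. Then $|f_j-f_{j-1}|\le4\eta$. The inequality of John and Nirenberg (1961) states that if the mean oscillation of $f$ is at most $\eta$ on all subintervals of $[j,j+1]$, then

$$|\{t\in[j,j+1];\ |f(t)-f_j|>x\}|\le Ce^{-cx/\eta}.$$

It follows that $\int_j^{j+1}|e^{f-f_j}-1|\le C\eta$. With $\chi:=e^{-f_0}(\psi-\psi(0))$, we obtain $\int_j^{j+1}|\chi'-1|\le C\eta(1+|j|)$ in the range of (8). Thus (8) holds for this $\chi$ too. With $T$ as before, a change of variables gives

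$$d_{TV}(\chi(N),N)\le\mathbb P(|N|>T)+\int_{-T}^T|\varphi(t)-\varphi(\chi(t))\chi'(t)|\,dt.$$

The integrand is at most $Ce^{-|t|}(|\chi(t)-t|+|\chi'(t)-1|)$, so the integral is at most $C\eta$. ∎

The next lemma belongs to the theory of nearly constant weights; see Korey (1998). Its stopping time argument is the one of John and of Strömberg (1979). We write $\|\cdot\|_J$ for the total variation norm on $J$.

**Lemma 3** *Let $\psi$ be continuous and nondecreasing on $[s-h,s+h]$, and let $0<\kappa\le1/16$. Suppose that for every subinterval $J$ there is $c_J>0$ such that*

$$\|d\psi-c_J\,dt\|_J\le\kappa c_J|J|.\tag{9}$$

*Then $O_\psi(s,h)\le C\kappa$.*

**Proof** – Let $\nu$ be the singular part of $d\psi$. By (9), $\nu\le\kappa(1-\kappa)^{-1}d\psi$ on intervals, hence on Borel sets. Evaluating this on a null set that carries $\nu$ gives $\nu=0$. Also, $|J\cap\{\psi'=0\}|\le\kappa|J|$ for all $J$, so $\psi'>0$ almost everywhere.

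Put $\lambda:=16\kappa$ and $B_J:=\{t\in J;\ |\log(\psi'(t)/c_J)|>\lambda\}$. On $B_J$ we have $|\psi'/c_J-1|>8\kappa$, so $|B_J|\le|J|/8$.

Select the maximal dyadic subintervals $I$ of $J$ with $|B_J\cap I|>|I|/4$. They cover $B_J$ up to a null set, and their total length is at most $|J|/2$. By maximality, $|B_J\cap I|\le|I|/2$. Hence $I$ contains points outside $B_J\cup B_I$, and $|\log(c_I/c_J)|\le2\lambda$.

Repeat the selection inside each $I$. The intervals of step $l$ have total length at most $2^{-l}|J|$. Almost everywhere outside those of step $l+1$, we have $|\log(\psi'/c_J)|\le(2l+1)\lambda$. Summing over $l$ gives $\int_J|\log(\psi'/c_J)|\le6\lambda|J|$. ∎

**Lemma 4** *There is $\delta_0>0$ such that the following holds for all nondecreasing $\psi$ and $\delta\le\delta_0$.*

1. *If $\Delta_K(\psi(N))<\delta$, then $A_\psi(0,1)\le C\delta$.*
2. *If $\Delta_{TV}(\psi(u+rN))<\delta$ whenever $[u-r,u+r]\subset[-1,1]$, then $O_\psi(0,1)\le C\delta$.*

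**Proof** – 1. By Lemma 1, some increasing affine transform $\chi$ of $\psi$ satisfies $|\Phi\circ\chi-\Phi|<\delta$. Hence $|\chi(t)-t|\le C\delta$ on $[-1,1]$. Take $t=-1,0,1$.

2. By the first part and the dyadic argument, $\psi$ is continuous and strictly increasing on $[-1,1]$. Fix $J=[u-r,u+r]\subset[-1,1]$. Choose an increasing affine transform $\chi$ of $\psi(u+r\,\cdot)$ with $d_{TV}(\chi(N),N)<\delta$. As before, $|\chi(t)-t|\le C\delta$ on $[-1,1]$. For a Borel set $B\subset(-1,1)$,

$$\mathbb P[\chi(N)\in\chi(B)]=\int_B\varphi\,dt,\qquad\mathbb P[N\in\chi(B)]=\int_B\varphi(\chi)\,d\chi.$$

Thus $\|\varphi(\chi)d\chi-\varphi\,dt\|_{[-1,1]}\le2\delta$. Since $\varphi(\chi)\ge c$ and $|\varphi(\chi)-\varphi|\le C\delta$ on this interval, we get $\|d\chi-dt\|_{[-1,1]}\le C\delta$. This is (9) with $\kappa=C\delta$, and Lemma 3 applies. ∎

**Proof of Proposition 2** – Take an admissible sequence and let $\psi=V(s_n+h_n\,\cdot)$. For fixed $R$, every choice of windows $(s_n+u_nh_n,r_nh_n)$ with $|u_n|\le R$ and $r_n\le1$ is admissible. So a quantity that tends to $0$ along all admissible sequences does so uniformly over these windows. The direct implications and (5) follow from Lemma 2 by letting $n\to\infty$ and then $R\to\infty$. The converse implications follow from Lemma 4. ∎

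### 6.2 Proof of Propositions 3 and 1

**Proof of Proposition 3** – The first step is essentially Theorem 1 of Gardes et al. (2020). For fixed $t$, let

$$\beta_t:=\alpha_ne^{-h_nt},\qquad q_i(t):=S(\psi_n(t)|X_i),\qquad\zeta_n(t):=v_n[\widehat S_n(\psi_n(t))-\beta_t].$$

By **(W1)** and **(W2)**,

$$v_n\sum_iW_{n,i}|q_i(t)-\beta_t|=o_{\mathbb P}(1),\qquad v_n^2\sum_iW_{n,i}^2|q_i(t)-\beta_t|=o_{\mathbb P}(1).$$

Given the covariates, $\zeta_n(t)$ is therefore a sum of independent, uniformly small terms, with mean $o_{\mathbb P}(1)$ and variance $1+o_{\mathbb P}(1)$. By Lindeberg's theorem, its conditional law converges in probability to $\mathcal N(0,1)$.

The conditional variance of $\zeta_n(t)-\zeta_n(0)$ is at most $v_n^2\sum_iW_{n,i}^2|q_i(t)-q_i(0)|=o_{\mathbb P}(1)$. So $\zeta_n(t)=Z_n+o_{\mathbb P}(1)$, with $Z_n:=\zeta_n(0)$. Since $v_n\alpha_nh_n=1$,

$$\widehat\psi_n(u)\le\psi_n(t)\iff\zeta_n(t)\le v_n(\beta_u-\beta_t)=t-u+o(1).$$

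Using this on a fine finite grid of values of $t$, together with the tightness of $Z_n$, proves (6). For $u=0$, it gives

$$\mathbb P[\widehat Q_n(\alpha_n)\le\psi_n(t)]\to\Phi(t)=\mathbb P[\psi_n(N)\le\psi_n(t)].$$

Monotonicity then yields the convergence in $d_K$.

Now assume **(W3)**. Let $\widehat E_n$ be the estimator (1) at level $\alpha_n$, computed with the same weights from independent standard exponential variables. Weighted quantiles commute with nondecreasing maps. Squared Hellinger distances are subadditive over products. Hence the clipped versions of $\widehat Q_n(\alpha_n)$ and $V(\widehat E_n)$ are at total variation distance $o(1)$. By the first part, clipping changes each of them with probability $o(1)$. It remains to show that $(\widehat E_n-s_n)/h_n\to N$ in total variation.

Let $F_n(t):=\mathbb P(\widehat E_n\le s_n+h_nt,\ K_n\le Cm_n)$. The first part gives $F_n\to\Phi$. Given the covariates, the event $\{\widehat E_n\le s_n+h_nt\}$ is a fixed function of $K_n$ independent Bernoulli variables $I_i$ with parameter $q=\beta_t$. Denote its probability by $\pi(q)$ and put $\xi_i:=(I_i-q)/(q(1-q))$.

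Then $\pi'(q)$ and $\pi''(q)$ are the expectations of $\sum_i\xi_i$ and $\sum_{i\ne j}\xi_i\xi_j$ over that event. By the Cauchy–Schwarz inequality, $|\pi'(q)|\le C(K_n/q)^{1/2}$ and $|\pi''(q)|\le CK_n/q$. Since $dq/dt=-h_nq$,

$$|F_n''(t)|\le Ch_n^2\big[m_n\beta_t+(m_n\beta_t)^{1/2}\big],$$

which is bounded on compact sets. Therefore $F_n'\to\varphi$ locally uniformly, and Scheffé's lemma concludes the proof. ∎

**Proof of Proposition 1** – We have $V'(s)\ge(1-e^{-s})/2>0$ and $V(s)-s\to0$. This gives the assertions on the law, with $a\equiv1$ and $\phi(t)=-\log(1+t)$ in (4). The scheme is admissible for $\tau\equiv1$, and $h_n=e^{-s_n}=m_n^{-1/3}$. Locally uniformly in $t$,

$$\frac{V(s_n+h_nt)-s_n}{h_n}=t+\frac12\sin(m_n^{1/3}+t)+o(1).$$

Take a subsequence along which $m_n^{1/3}\to\vartheta$ modulo $2\pi$. By Proposition 3, $(\widehat Q_n(\alpha_n)-s_n)/h_n$ converges along it to $N+\frac12\sin(\vartheta+N)$. An increasing function of $N$ is Gaussian only if it is affine. The convergence of types theorem excludes a Gaussian limit under any other norming. ∎

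### 6.3 Proof of Theorems 1 and 2

**Lemma 5** *Let $(\sigma_j,r_j)$ be an admissible sequence of windows. Under* **(C)***, there are an admissible scheme with uniform nearest neighbor weights and integers $n_j\uparrow\infty$ such that $d_K(\widehat Q_{n_j}(\alpha_{n_j}),G_{\sigma_j,r_j})\to0$. Under the assumption of Theorem 2, the scheme can be chosen strongly admissible, and the convergence holds in $d_{TV}$.*

**Proof** – For fixed $j$, consider the level $e^{-\sigma_j}$ and the $\lceil e^{\sigma_j}r_j^{-2}\rceil$ nearest neighbors of $x_0$. These neighbors converge in probability to $x_0$ as $n\to\infty$. By **(C)** and Pólya's theorem, the expression in **(W2)** tends to $0$. So does the sum in **(W3)** under the assumption of Theorem 2.

Choose increasing $n_j$ such that, for $n\ge n_j$, these expressions exceed $1/j$ with probability at most $1/j$. Use the $j$th level and number of neighbors for $n_j\le n<n_{j+1}$. Condition **(W1)** holds since $v_n\max_iW_{n,i}=h_n$. Finally, $s_{n_j}=\sigma_j$ and $h_{n_j}/r_j\to1$, so $d_{TV}(G_{s_{n_j},h_{n_j}},G_{\sigma_j,r_j})\to0$. Apply Proposition 3. ∎

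**Proof of Theorem 1** – *1 implies 2, 4 and (7).* By (5) and (6), for every $u$,

$$\frac{\widehat\psi_n(u)-\psi_n(0)}{a_n}=Z_n+u+o_{\mathbb P}(1).$$

This proves (7), and hence statement 2.

For the bootstrap, write $Y_i^*=\widehat Q_n(e^{-E_i^*})$ with independent standard exponential variables $E_i^*$. Apply the conditional central limit theorem of the previous proof to the $E_i^*$. It shows that the bootstrap law of $\widehat Q_n^*(\alpha_n)$ is within $o_{\mathbb P}(1)$, in $d_K$, of the conditional law of $\widehat\psi_n(N)$, where $N$ is independent of the data. This step does not use **(TS)**. Under **(TS)**, $(\widehat\psi_n(u)-\widehat\psi_n(0))/a_n\to u$ in probability, and consistency follows.

*4 implies 2.* Fix a scheme for which the bootstrap is consistent. Then the conditional law of $\widehat\psi_n(N)-\widehat\psi_n(0)$ and the law of $\psi_n(N)-\psi_n(0)$ are at Kolmogorov distance $o_{\mathbb P}(1)$. Fix $t$ and $\varepsilon>0$. Comparing quantiles gives, with probability tending to one,

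$$\widehat\psi_n(t)-\widehat\psi_n(0)\le\psi_n(t+\varepsilon)-\psi_n(0)\le\widehat\psi_n(t+2\varepsilon)-\widehat\psi_n(0).$$

The middle term is deterministic, and $Z_n$ falls within $\varepsilon$ of any given point with probability bounded away from zero. By (6), for any $z,z'$ and all large $n$,

$$\psi_n(z+t-2\varepsilon)-\psi_n(z+2\varepsilon)\le\psi_n(z'+t+4\varepsilon)-\psi_n(z'-2\varepsilon).$$

Write $\psi_n[J]$ for the increment over a compact interval $J$. We have shown that $|J|<|J'|$ implies $\psi_n[J]\le\psi_n[J']$ for large $n$.

Cut two arbitrary intervals $I$ and $I'$ into $l$ and $l'$ equal parts, with $|I|/l<|I'|/l'$. Then $\psi_n[I]/\psi_n[I']\le l/l'$ for large $n$. Exchanging their roles shows that $\psi_n[I]/\psi_n[I']\to|I|/|I'|$. Thus $\psi_n$ is asymptotically affine, and Proposition 3 gives normality.

*3 implies 1.* By Lemma 5, along every admissible sequence $(\sigma_j,r_j)$ the laws $G_{\sigma_j,r_j}$ have a non-degenerate limit after norming. Fix such a sequence, and write its limit as the law of $\chi(N)$, with $\chi$ nondecreasing and left-continuous. The normed functions $V(\sigma_j+r_j\,\cdot)$ converge to $\chi$ at its continuity points.

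For $u\in\mathbb R$ and $r>0$, the windows $(\sigma_j+ur_j,rr_j)$ are admissible and give the limit $\chi(u+rN)$. The sequence obtained by interlacing the two is admissible too, so it also has a non-degenerate limit. By convergence of types, there are $b(u,r)>0$ and $b'(u,r)$ such that

$$\chi(u+rt)=b(u,r)\chi(t)+b'(u,r),\qquad t\in\mathbb R.$$

A monotone function is differentiable somewhere, so this identity makes $\chi$ differentiable everywhere. If $\chi'$ vanished at one point, it would vanish everywhere. Hence $\chi'>0$.

The identity also shows that $\chi'(y)/\chi'(x)$ takes the same value for all $x<y$. Considering three points, this value equals its square, so it is $1$. Thus $\chi$ is affine and $A(\sigma_j,r_j)\to0$.

Since 2 clearly implies 3, the proof is complete. The restriction to uniform nearest neighbor weights changes nothing, because Lemma 5 uses only those. ∎

**Proof of Theorem 2** – Sufficiency follows from Propositions 2 and 3. Necessity follows from Lemma 5 and Proposition 2. Under **(TO)**, the ratio in (7) is at total variation distance $o(1)$ from a sequence of normal laws. It also converges weakly to $\mathcal N(0,1)$. The means and variances of these normal laws must then tend to $0$ and $1$, which gives the last assertion. ∎

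### 6.4 Proof of Theorem 3

We use the approach of van der Vaart (1991) and Hirano and Porter (2012), who derive smoothness of a functional from the existence of a regular estimator. Let

$$\Xi_n:=h_n\sum_i\mathbb I_{\{X_i\in B_n\}}\big(\mathbb I_{\{E_i>s_n-\log2\}}-2\alpha_n\big).$$

The likelihood ratio of the $(X_i,E_i)$ is that of Bernoulli trials with success probabilities $2\alpha_ne^{\theta h_n}$ and $2\alpha_n$. The number of trials is $m_n(1+o_{\mathbb P}(1))$. Under $\mathbb P_{n,0}$, its logarithm is therefore $\theta\Xi_n-\theta^2+o_{\mathbb P}(1)$, with $\Xi_n\xrightarrow{d}\mathcal N(0,2)$. In particular, the alternatives are contiguous.

Let $T_n$ be regular, and let $\Lambda$ be the characteristic function of its limit law. By contiguity, $\chi_n(\theta):=(\psi_n(\theta)-\psi_n(0))/a_n$ is bounded for each $\theta$. From any subsequence, extract a further one along which $\chi_n\to\chi$ pointwise and $((T_n-\psi_n(0))/a_n,\Xi_n)\xrightarrow{d}(T,\Xi)$ under $\mathbb P_{n,0}$. Le Cam's third lemma gives, for real $u$ and $\theta$,

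$$F_u(\theta):=\mathbb E\exp(iuT+\theta\Xi-\theta^2)=\Lambda(u)e^{iu\chi(\theta)}.$$

The expectation defines an entire function of $\theta$, with $|F_u(\theta)|\le\exp((\operatorname{Im}\theta)^2)$. Take $u$ so small that $\Lambda(u)\ne0$. The identity $F_u(\theta)\overline{F_u(\bar\theta)}=|\Lambda(u)|^2$ extends from $\mathbb R$ to $\mathbb C$, so $F_u$ has no zeros.

By Hadamard's factorization theorem, $F_u(\theta)=\Lambda(u)\exp(ic_1\theta+ic_2\theta^2)$. The constants $c_1,c_2$ are real because $|F_u|$ is constant on $\mathbb R$. Boundedness on the line $\operatorname{Im}\theta=1$ forces $c_2=0$.

Hence $u[\chi(1)+\chi(-1)]\in2\pi\mathbb Z$ for all small $u$, so $\chi(1)+\chi(-1)=0$. Since $\chi(1)-\chi(-1)=2$, we conclude that $A(s_n,h_n)\to0$.

If **(TS)** fails, take admissible windows along which $A$ stays away from $0$. Repeat each of them often enough that $m_n:=e^{s_n}h_n^{-2}=o(n)$. Since $X$ has a density and $x_0$ is in its support, there are shrinking balls with $n\mathbb P(X\in B_n)=m_n$. The first assertion applies to them. ∎

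### 6.5 Proof of Theorem 4 and of Corollaries 1 and 2

The next lemma is a classical type of expansion for order statistics; see Reiss (1989).

**Lemma 6** *Let $k\le n/2$, $(s,h):=(s_{n,k},h_{n,k})$ and $\lambda:=(n+k)/(n-k)$. Write the $k$th largest of $n$ standard exponential variables as $s+hZ$. Then $d_{TV}(Z,N)\le Ch$ and*

$$\sup_t\left|\mathbb P(Z\le t)-\Phi(t)+\frac{\lambda h}{6}(t^2+2)\varphi(t)\right|\le Ch^2.\tag{10}$$

**Proof** – We may assume that $h$ is small. Up to a constant, the log-density of the order statistic is $-ku+(n-k)\log(1-e^{-u})$. This function is concave, with its maximum at $s$. Its second and third derivatives at $s$ are $-h^{-2}$ and $\lambda h^{-2}$. Its fourth derivative is bounded by $Ch^{-2}$ for $|u-s|\le1/2$.

For $|t|\le h^{-1/3}$, the density of $Z$ is thus proportional to

$$\varphi(t)\left[1+\lambda ht^3/6+O(h^2(t^4+t^6))\right].$$

By concavity, the remaining mass is $O(h^2)$. So the density is within $Ch^2$ of $\varphi(t)(1+\lambda ht^3/6)$ in $L^1$. Both claims follow. ∎

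We also need to approximate an arbitrary window $(s,h)$, with $s\ge2$ and $h$ small. Taking $k=\lceil(1-e^{-s})h^{-2}\rceil$ and $n=\lceil ke^s\rceil$ gives

$$0\le s_{n,k}-s\le Ch^2,\qquad|h_{n,k}/h-1|\le Ch^2.\tag{11}$$

By Lemma 6, whenever (11) holds,

$$|\Delta_\bullet(n,k)-\Delta_\bullet(G_{s,h})|\le Ch.\tag{12}$$

**Proof of Theorem 4** – The left-hand sides are at most $1$, so we may assume that the brackets are small.

Let $(s,h)=(s_{n,k},h_{n,k})\in\mathcal R(\sigma,\varepsilon)$ and $R:=1/(2\varepsilon)$. For $|u|\le R$ we have $|hu|\le\tau(s)/2$, and hence $\tau(s+hu)\ge\tau(s)/2$. The windows $(s+hu,hr)$ with $r\le1$ therefore lie in $\mathcal R(\sigma-1,2\varepsilon)$. Lemma 2 and (12) give the first inequality.

Now let $(s,h)\in\mathcal R(\sigma,\varepsilon)$ be arbitrary. For each window $(u,r)$ with $[u-r,u+r]\subset[s-h,s+h]$, choose $(n,k)$ by (11). For small $\varepsilon$, the Lipschitz property of $\tau$ shows that $(s_{n,k},h_{n,k})\in\mathcal R(\sigma-1,2\varepsilon)$. By (12),

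$$\Delta_\bullet(G_{u,r})\le D_\bullet(\sigma-1,2\varepsilon)+C\varepsilon.$$

Lemma 4 gives the second inequality. ∎

**Proof of Corollary 1** – Statement 3 gives $O_V(s,r)\le Cr^b$, and hence 2 by Theorem 4. Clearly 2 implies 1.

Under 1, Theorem 4 gives $A(s,r)\le Cr^b$ for large $s$ and small $r$. So $V$ is ultimately continuous and strictly increasing. Put $L_r(s):=\log[(V(s+r)-V(s))/r]$. Then

$$|L_r(s)-L_{r/2}(s)|\le Cr^b,\qquad|L_r(s+r)-L_r(s)|\le Cr^b.$$

By the first bound, $L_{2^{-l}r}$ converges uniformly to a continuous function. Hence $V$ is continuously differentiable, $V'>0$, and $|L_r-\log V'|\le Cr^b$. The second bound now gives 3. ∎

**Proof of Corollary 2** – 1. By Theorem 4, $A(s,r)\le C\rho(r^{-2})$ for large $s$ and small $r$. Let $J$ be an interval of length $2r$ far in the tail, equipped with normalized Lebesgue measure. Let $c_J$ be the average slope of $V$ on $J$. Let $c_JM_l$ be the step function of average slopes on its dyadic subintervals of generation $l$.

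Then $(M_l)$ is a martingale with $M_0=1$ and $|M_{l+1}/M_l-1|\le C\rho(4^lr^{-2})$. Therefore

$$\sup_l\mathbb E(M_l-1)^2\le\exp\Big(C\sum_{l\ge0}\rho(4^lr^{-2})^2\Big)-1,$$

which tends to $0$ with $r$. The martingale converges in $L^2$ to the density of $dV/c_J$. So (9) holds on short intervals with arbitrarily small $\kappa$. Lemma 3 gives **(TO)**, and Theorem 4 concludes.

2. We use Riesz products; see Zygmund (1959, Chapter V). Let $b_j:=\rho(9^j)/2$. This sequence decreases, $3^{j/2}b_j$ is nondecreasing, and $\sum_jb_j^2=\infty$. For $u\ge0$, put

$$g_j(u):=b_j\sin(2\pi3^ju)\,\mathbb I_{\{u\le j\}},\qquad\mu_l:=\lim_{l'\to\infty}\prod_{l<j\le l'}(1+g_j(u))\,du.$$

Between consecutive integers, $g_j\prod_{l<i<j}(1+g_i)$ is a trigonometric polynomial. Its frequencies are integers of modulus at least $3^j/2$, and the moduli of its coefficients sum to at most $b_j(3/2)^{j-l}$. Integrating and summing over $j$ shows that $\mu_l$ exists, has no atoms, gives mass one to each $[i,i+1]$, and satisfies

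$$|\mu_l([0,s])-s|\le Cb_l3^{-l}.\tag{13}$$

Define $V(s):=\mu_0([0,s])$. Since $\mu_0=\mu_i$ on $[i,i+1]$, we have $V(s)-s\to0$. The law is thus in the Gumbel domain of attraction.

Write $\mu_0=P_l\mu_l$ with $P_l:=\prod_{1\le j\le l}(1+g_j)$. The function $\log P_l$ is Lipschitz with constant $C\sum_{j\le l}b_j3^j\le Cb_l3^l$. Let $3^{-l}<r\le3^{1-l}$. By (13), both $\mu_0([s-r,s])$ and $\mu_0([s,s+r])$ equal $rP_l(s)(1+O(b_l))$. So $V$ is strictly increasing, and $A(s,r)\le C\rho(r^{-2})$ for small $r$. Theorem 4 gives $\Delta_K(n,k)=O(\rho(k))$.

On $[i,i+1]$, the functions $\sin(2\pi3^ju)$, $j>i$, are uncorrelated both under Lebesgue measure and under $\mu_0$. Their means are $0$ and $b_j/2$, respectively. This follows by expanding the product, since balanced ternary representations are unique. By Chebyshev's inequality,

$$\sum_{i<j\le l}b_j\sin(2\pi3^ju)\Big/\sum_{i<j\le l}b_j^2$$

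tends in measure to $0$ under the first measure and to $1/2$ under the second. So $\mu_0$ is singular, and $V$ maps a set of full measure onto a null set. This null set carries every order statistic, whence $\Delta_{TV}(n,k)=1$. ∎

### 6.6 Proof of Theorem 5

For $f\in L^\infty(\mathbb R)$, let $\mathcal D(f)$ be the infimum of $\sup_t\varphi(t)|P(t)|$ over all second primitives $P$ of $f$. The primitive with $P(0)=P'(0)=0$ satisfies $|P(t)|\le\|f\|_\infty t^2/2$. Along a bounded weak-* convergent sequence, these primitives converge locally uniformly, so $\mathcal D$ is continuous along such sequences. Put $t_*:=(2+2w)^{1/2}$.

**Lemma 7** *We have $\mathcal D(1)=w/\sqrt{2\pi}$. If $|f|\le1$ and $\mathcal D(f)=\mathcal D(1)$, then either $f=1$ almost everywhere on $[-t_*,t_*]$, or $f=-1$ almost everywhere on it.*

**Proof** – For $t_1<t_2<t_3$, let $c_i:=\prod_{j\ne i}(t_i-t_j)^{-1}$. If $P''=f$, then $\sum_ic_iP(t_i)=\frac12\int fM$, where $M$ is the triangular probability density with knots $t_1,t_2,t_3$. Apply Helly's theorem to the strips $\{(x,y);\ |P(t)+xt+y|\le D/\varphi(t)\}$. It gives

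$$\mathcal D(f)=\sup_{t_1<t_2<t_3}\frac{|\int fM|}{2\sum_i|c_i|/\varphi(t_i)}.\tag{14}$$

The denominator tends to infinity when knots merge or escape to infinity, so the supremum is attained.

For $P_*(t):=t^2/2-w$, the function $\varphi|P_*|$ has maximum $w\varphi(0)$. It is reached only at $-t_*,0,t_*$, where the signs of $P_*$ alternate. Hence, for $f=1$, the ratio in (14) equals $w\varphi(0)$ at this triple and is smaller at every other triple.

If $|f|\le1$ and $\mathcal D(f)=\mathcal D(1)$, the maximum in (14) must therefore be attained at this triple, with $|\int fM|=1$. The claim follows. ∎

**Proof of Theorem 5** – Under either statement of the theorem, $\log V'$ is ultimately Lipschitz; for the first one, use Corollary 1 with $b=1$. So $\Gamma:=V''/V'$ is ultimately bounded. Write $(s,h)=(s_{n,k},h_{n,k})$. For $|t|\le1/h$,

$$\chi(t):=\frac{V(s+ht)-V(s)}{hV'(s)}=t+hP(t)+O(h^2|t|^3),$$

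where $P''=\Gamma(s+h\,\cdot)$ and $P(0)=P'(0)=0$.

By Lemma 1, $\Delta_K(n,k)$ is the infimum, over $x>-1/h$ and $y\in\mathbb R$, of the uniform norm of

$$t\mapsto\Phi\big((1+hx)\chi(t)+hy\big)-\mathbb P(Z\le t).$$

Let $k\to\infty$ and $k/n\to0$. For bounded $(x,y)$, this function equals

$$h\varphi(t)\left[P(t)+\frac{t^2+2}{6}+xt+y\right]+o(h),$$

uniformly in $t$. For $|t|\le h^{-1/4}$ this follows from Taylor's formula and (10), and beyond that range from monotonicity and (10).

In particular, the infimum is $O(h)$. Evaluation at $t=0$ and $t=1$ then shows that only bounded $(x,y)$ need be considered, here as in the definition of $\mathcal D$. Since $h\sqrt k\to1$,

$$\sqrt k\,\Delta_K(n,k)=\mathcal D\big(f(s+h\,\cdot)\big)+o(1),\qquad f:=\Gamma+\tfrac13,\tag{15}$$

where $f$ is set to zero outside a half-line on which it is bounded. Under **(VM)**, this and Lemma 7 give the stated limit.

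Conversely, suppose that the limit exists, and write it as $\ell\,\mathcal D(1)$. By (11), (15) and the continuity of $\mathcal D$, we have $\mathcal D(f(s+h\,\cdot))\to\ell\,\mathcal D(1)$ along all windows with $s\to\infty$ and $h\to0$. At a fixed Lebesgue point $s$ of $f$, this quantity tends to $|f(s)|\mathcal D(1)$ as $h\to0$. Hence $|f(s)|\to\ell$ as $s\to\infty$ through Lebesgue points. If $\ell=0$, this is **(VM)**.

Let $\ell>0$, and suppose that $f$ takes both signs at arbitrarily large Lebesgue points. The intermediate value theorem then gives windows with $s_j\to\infty$, $h_j\to0$ and

$$\int_{-t_*}^{t_*}f(s_j+h_jt)\,dt=0.$$

Let $f_\infty$ be a weak-* limit of a subsequence of $f(s_j+h_j\,\cdot)/\ell$. Then $|f_\infty|\le1$, $\mathcal D(f_\infty)=\mathcal D(1)$, and $f_\infty$ has integral zero on $[-t_*,t_*]$. This contradicts Lemma 7.

So $f$ ultimately has one sign, and it converges outside a null set. This is **(VM)**. ∎
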